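# Tight Horizon Bounds for Planning with Simplified Belief States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reward lost by planning in a POMDP with simplified belief states, as proposed by McAllester and Singh. For a fixed mixing rate in $(0,1)$, simplification error $\epsilon$ in KL-divergence, effective horizon $H$ and vanishing sampling error, the worst-case loss per step is $\Theta(\min\{1,\sqrt\epsilon+\epsilon H\})$. The lower bound holds for the product-of-marginals simplifier of Boyen and Koller. Capping the planning horizon at order $\epsilon^{-1/2}$ reduces the loss to $\Theta(\sqrt\epsilon)$, which is optimal among planners that see only the simplified belief state MDP.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) can summarize its past by a belief state, a distribution over the hidden states. When the state is described by many variables, this distribution is too large to store. Boyen and Koller [2] proposed replacing it after each update by a product of marginals. If each replacement costs at most $\epsilon$ in KL-divergence and the process mixes at rate $\eta$, the expected divergence from the true belief never exceeds $\epsilon/\eta$.

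McAllester and Singh [10] turned this tracking result into a planning result. Simplified beliefs define an MDP of their own, to which they applied the sampling planner of Kearns, Mansour and Ng [6]. With rewards in $[0,1]$, discount factor $\gamma$ and effective horizon $H=1/(1-\gamma)$, they bounded the loss per step by $O(H\sqrt{\epsilon/\eta})$, apart from sampling error.

It is natural to suspect that the factor $H$ comes only from the proof. The hidden process forgets its past in about $1/\eta$ steps, and the tracking error stays small forever under every policy. The corresponding factor in the simulation lemma [7] is necessary for arbitrary pairs of MDPs [9], but here both MDPs come from one rapidly mixing process. Other analyses of approximate beliefs do not settle the question. Poupart and Boutilier [12] bound the loss from executing an exactly computed policy on projected beliefs. Subramanian et al. [13] give upper bounds for general compressions of the history in terms of uniform prediction errors.

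We show that the dependence on $H$ is real. The tracking theorem concerns observations generated by the environment, whereas the planner samples observations from its own simplified beliefs. On such observations a product of marginals can sustain a false belief for as long as we wish. In our example the planner gives up a sure wage for a small chance of reaching such a belief, and the reward it expects there never arrives. The mechanism resembles the endemic equilibrium of a mean-field epidemic model whose exact chain dies out [14]. The main difficulty is to make it satisfy the Boyen–Koller accuracy condition at every history, including those where the belief is badly wrong.

Next we show that this example is as bad as possible: the horizon multiplies $\epsilon$, and not $\sqrt\epsilon$. The proof adapts the variance-based method of Azar et al. [1] and Wang et al. [15, 16]. It combines this method with a bound on the total error in predicting observations and a bound on the range of the true optimal value function.

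Finally we consider planning with a horizon $h\le H$. It is known that a shorter horizon can compensate for approximation error [11, 4, 8], at a price controlled by the range of the value function [5]. We determine this trade-off for belief simplification. For fixed $\eta\in(0,1)$ and vanishing sampling error, the worst-case loss per step has order
$$\min\Big\{1,\ \sqrt\epsilon+\epsilon h+\frac1h-\frac1H\Big\}.$$

In summary, the guarantee of [10] becomes vacuous at horizons of order $\epsilon^{-1/2}$, while the planner itself breaks down at horizons of order $\epsilon^{-1}$. We also find the exact order of the second bound of [10], which assumes $\mathcal L_1$ accuracy and no mixing. We do not determine the optimal dependence on $\eta$.

## 2 Problem Definition and Notation

A POMDP has finite sets of states, actions and observations, a known initial state $s_0$, transition probabilities $P(s'|a,s)$, observation probabilities $P(o|s')$, and rewards $R_s\in[0,1]$. Throughout, $H=1/(1-\gamma)\ge2$, $0<\epsilon\le1$, and logarithms are natural.

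A history $\rho$ is a sequence of action-observation pairs. Let $\mathsf U(\phi,\langle a,o\rangle)$ be the Bayes update of a belief $\phi$. A simplifier $\mathsf S$ maps beliefs to a set of *simplified* beliefs, which it leaves fixed. The true and simplified belief states are
$$\beta(\emptyset)=\mathbf 1_{s_0},\qquad \beta(\rho;\langle a,o\rangle)=\mathsf U(\beta(\rho),\langle a,o\rangle),$$
$$\hat\beta(\emptyset)=\mathsf S(\mathbf 1_{s_0}),\qquad \hat\beta(\rho;\langle a,o\rangle)=\mathsf S(\mathsf U(\hat\beta(\rho),\langle a,o\rangle)).$$

In a factored POMDP the state is a tuple of variables, and *product simplification* replaces a belief by the product of their marginals. A variable with $2^j$ values can be viewed as a class of $j$ binary variables.

The MDPs $M$ and $\hat M$ have histories as states. In $M$, the reward $R(\rho)$ and the law $P(\cdot|a,\rho)$ of the next observation are computed from $\beta(\rho)$. In $\hat M$, the corresponding $\hat R$ and $\hat P$ are computed from $\hat\beta(\rho)$. A history is *possible* in an MDP if its observations have positive probability given its actions. We assume that histories possible in $M$ are possible in $\hat M$, so that the agent can always update its belief. This is automatic for product simplification, which only enlarges supports.

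For a stochastic policy $\mu$, write $V^\mu,\hat V^\mu$ for its values in the two MDPs, and $V^*,\hat V^*$ for the optimal values. A subscript $h$ indicates that the discount factor is $\gamma_h=1-1/h$ instead of $\gamma$. Let $E^\mu_t$ denote expectation over histories of length $t$ generated by $\mu$ in $M$. The *loss* of $\mu$ is
$$L_t(\mu)=E^\mu_t\,[V^*(\rho)-V^\mu(\rho)],$$
and its loss per step is $L_t(\mu)/H$.

## 3 The Planning Algorithm

Call $\mu$ an *$(h,\delta)$-planner* if $\hat V_h^\mu(\rho)\ge\hat V_h^*(\rho)-\delta$ at every history possible in $\hat M$. Sparse sampling searches a finite tree below the current history, trying all actions and sampling observations from $\hat P$.

**Theorem 1 (Kearns et al. [6])** *For $h\ge2$ and $\delta>0$, sparse sampling in $\hat M$ with discount factor $\gamma_h$, and with suitable depth and sample size depending only on $h$, $\delta$ and the number of actions, defines an $(h,\delta)$-planner $\mathcal A_h^\delta$.*

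The policy analyzed in [10] is $\mathcal A_H^\delta$. We use only Theorem 1 and the fact that the algorithm sees nothing but $\hat M$.

## 4 Summary of the Analysis

A POMDP is *$\eta$-mixing* if $\sum_{s'}\min\{P(s'|a,s_1),P(s'|a,s_2)\}\ge\eta$ for all $a,s_1,s_2$.

A simplifier is *KL-$\epsilon$-approximate* if $D(\beta(\emptyset)\|\hat\beta(\emptyset))\le\epsilon$ and the following holds at every history $\rho'=\rho;\langle a,o\rangle$ possible in $M$, with $\phi=\mathsf U(\hat\beta(\rho),\langle a,o\rangle)$:
$$D(\beta(\rho')\|\mathsf S\phi)-D(\beta(\rho')\|\phi)=\sum_s\beta(\rho')(s)\ln\frac{\phi(s)}{\mathsf S\phi(s)}\le\epsilon.\tag{1}$$
This is the condition of [2], as described in the text of [10]. The displayed formula in [10] has $\beta(\rho)$ in the second divergence, which we take to be a misprint.

A simplifier is *$\mathcal L_1$-$\epsilon$-approximate* if $\|\phi-\mathsf S\phi\|_1\le\epsilon$ whenever $\phi$ is $\mathbf 1_{s_0}$ or the update of a simplified belief.

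The two results of [10] are
$$L_t(\mathcal A_H^\delta)\le\delta+3H^2\sqrt{2\epsilon/\eta}\qquad\text{and}\qquad L_t(\mathcal A_H^\delta)\le\delta+12\epsilon H^2(t+H).$$
The first assumes KL accuracy and mixing, and the second assumes $\mathcal L_1$ accuracy. Our main theorem shows that a term quadratic in $H$ cannot be removed from the first.

**Theorem 2 (Self-Sustaining Error)** *Let $\eta\in(0,1)$, $h\ge2$ and $c=10^{-6}(1-\eta)^3$. There is an $\eta$-mixing factored POMDP with two actions and two observations such that every history is possible, product simplification is KL-$\epsilon$-approximate, and every $(h,\delta)$-planner $\mu$ with $\delta\le c\min\{1,\epsilon h\}$ satisfies*
$$L_t(\mu)\ge cH\min\{1,\epsilon h\}\qquad\text{for all }t\ge0,\ H\ge2.$$
*The state consists of $O_\eta(1)$ classes, each of $O_\eta(1+\ln\ln h)$ binary variables.*

**Theorem 3 (Second-Order Tracking)** *Consider any $\eta$-mixing POMDP with a KL-$\epsilon$-approximate simplifier. Let $2\le h\le H$ and $\Lambda=\eta^{-1}+\min\{h,\,6\eta^{-2}\ln(8/\eta)\}$. Every $(h,\delta)$-planner $\mu$ satisfies, for all $t\ge0$,*
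$$\frac{L_t(\mu)}H\le\frac{2\delta}h+336\big(\sqrt{\epsilon\Lambda}+\epsilon h\big)+\Lambda\Big(\frac1h-\frac1H\Big).$$

Call two factored POMDPs *twins* if product simplification gives them the same $\hat\beta$ and the same $\hat M$. A procedure that sees only these objects produces the same policy for both.

**Theorem 4 (Tight Tracking)** *Let $\eta\in(0,1)$, $2\le h\le H$ and $t\ge0$.*

*(a) There are $\eta$-mixing twins, with KL-$\epsilon$-approximate product simplification, such that every policy $\mu$ has, on one of them,*
$$L_t(\mu)\ge\frac H{32}\min\Big\{1,\sqrt{\epsilon\min\{1/\eta,\ t+H\}}\Big\}\ge\frac{H\sqrt\epsilon}{32}.$$

*(b) The supremum of $\limsup_{\delta\to0}L_t(\mathcal A_h^\delta)$, over $\eta$-mixing POMDPs with KL-$\epsilon$-approximate simplifiers, equals*
$$H\min\Big\{1,\ \sqrt\epsilon+\epsilon h+\frac1h-\frac1H\Big\}$$
*up to factors depending only on $\eta$. This remains true if only product simplification is allowed.*

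Taking $h=\min\{H,2/\sqrt\epsilon\}$ and $\delta=\sqrt\epsilon$ in Theorem 3 gives loss $O_\eta(H\sqrt\epsilon)$, which matches (a).

**Theorem 5 (Tight Drifting)** *For any POMDP with an $\mathcal L_1$-$\epsilon$-approximate simplifier, every $(H,\delta)$-planner $\mu$ satisfies*
$$L_t(\mu)\le\delta+4\epsilon H(t+H).$$
*Conversely, there are twins with $\mathcal L_1$-$\epsilon$-approximate product simplification such that, for each $t$, every policy has $L_t(\mu)\ge H\min\{1,\epsilon(t+H)\}/192$ on one of them.*

Sections 5 to 8 prove these theorems in order.

## 5 Self-Sustaining Error

In this section we prove Theorem 2. The example has three parts.

- Two bits $C_1,C_2$ are never both 1, although simplification says they can be.
- That impossible event can switch on $k$ copies $X_1,\dots,X_k$ of a counter. Simplification treats the copies as independent, which inflates the probability that at least one is on and offsets the mixing.
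- A variable $Z$ ensures that (1) holds while the counter is falsely believed to be on.

**Parameters.** Put $\sigma=1-\eta$ and $k=\lceil6/\sigma\rceil$. Let $N$ be the least integer of the form $2^j-1$ that is at least $(6/\sigma)\ln(2h)$. Define
$$q=\min\Big\{\frac\epsilon4,\frac\sigma{24h}\Big\},\qquad b=\frac{\sigma q}3,\qquad w=\frac{\sigma bh}{144},$$
$$\omega=(\sigma/3)^N,\qquad c_0=(k+1)\ln\frac4\eta+\ln\frac3\sigma,\qquad \kappa=\min\Big\{\frac\eta2,\frac\sigma{144},\frac1{2N},e^{-c_0/\omega}\Big\}.$$
Let $\kappa_n=\kappa^{N+1-n}$ for $0\le n\le N$, and let $\lambda=b\kappa_0$.

**States and rewards.** The actions are *work* and *gamble*, and the observations are *quiet* and *bell*. The variables are $C_1,C_2\in\{0,1\}$, $X_1,\dots,X_k,Z\in\{0,\dots,N\}$, the last action $W$, and the current observation $O$. Initially all numerical variables are 0, $W$ is gamble and $O$ is quiet. The reward is
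$$\tfrac12\mathbf 1\{X_1\ne0\}+w\,\mathbf 1\{W=\text{work}\}.$$

**Transitions.** At each step $(C_1,C_2)$ is drawn afresh, independently of everything else, from the law $\nu$ that gives probability $\sqrt q$ to each of $(1,0)$ and $(0,1)$, and the rest to $(0,0)$.

Write $X=(X_1,\dots,X_k)$. Let $n^+=n+1$ for $1\le n<N$, and let $0^+=N^+=0$. Let $\pi_0$ be the point mass at $(X,Z)=(0,0)$. For $n\ge1$, let $\pi_n$ set $X=(n,\dots,n)$, and set $Z=n$ with probability $\kappa_n$ and $Z=0$ otherwise.

Let $m=\max_iX_i$ in the current state. Exactly one of four branches occurs.

1. With probability $\eta$, the new $(X,Z)$ is $(0,0)$ and the observation is quiet.
2. With probability $\lambda$, the new $(X,Z)$ is $(0,1)$ and the bell rings.
3. If $m>0$, or if the action is gamble and currently $C_1=C_2=1$, then with probability $\sigma/3$ the new $(X,Z)$ is drawn from $\frac12\pi_0+\frac12\pi_1$ and the bell rings. In all other cases this branch has probability 0.
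4. With the remaining probability, which is at least $\sigma/3$, the observation is quiet. The new $(X,Z)$ is drawn from $\pi_{m^+}$ if $m>0$, and is $(0,Z^+)$ if $m=0$.

Branch 1 makes the POMDP $\eta$-mixing. Branches 1 and 2 make every history possible.

Define the *level* of a history as follows. It starts at 0, is set to 1 by a bell, and moves from $n$ to $n^+$ on a quiet step.

In the true process branch 3 never occurs, and $X=0$ always. At level $n\ge1$ the true belief about $(X,Z)$ is supported on $(0,0)$ and $(0,n)$, with
$$\beta(Z=n)=\Big(\frac{\sigma-\lambda}{1-\lambda}\Big)^{n-1}\ge\omega.\tag{2}$$

Now consider the simplified process at a nonempty history. Just before simplification, the belief $\phi$ is the product of $\nu$, a point mass on $(W,O)$, and a law $\psi$ on $(X,Z)$. After simplification, $C_1=C_2=1$ has probability $q$. For the empty history put $\psi=\pi_0$.

Call a history of level $n$ *cold* if $X=0$ and $Z\in\{0,n\}$ almost surely under $\psi$. Call it *hot* if $n\ge1$, $\psi$ is supported on $X\in\{0,(n,\dots,n)\}$ and $Z\in\{0,n\}$, and
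$$\psi(X\ne0)\ge\frac\sigma6,\quad \psi(0,0)\ge\frac\eta4,\quad \psi(Z=n\mid X\ne0)=\kappa_n,\quad \psi(0,n)\le\frac{2\kappa_{n-1}}\eta.\tag{3}$$

**Lemma 6** *Every history is cold or hot. Gambling at a nonempty cold history and hearing a bell gives a hot history. At a hot history the bell has $\hat P$-probability at least $\sigma/6$, and the next history is hot unless the current level is $N$ and the step is quiet.*

**Proof:** We use induction, starting from the empty history, which is cold. At a hot history the $X_i$ are independent under $\hat\beta$, so
$$\hat\beta(m=n)\ge1-(1-\sigma/6)^k\ge\tfrac12.\tag{4}$$
Thus branch 3 has believed probability at least $\sigma/6\ge b$. At a cold history its believed probability is $b$ if the history is nonempty and the action is gamble, and is 0 otherwise.

Suppose the bell rings. If branch 3 had probability 0, the new $\psi$ is the point mass at $(0,1)$, and the new history is cold. Otherwise branch 2 has posterior weight at most $\lambda/b=\kappa_0\le\frac12$. Then $\psi(X\ne0)\ge\frac14$, $\psi(0,0)\ge\frac14$ and $\psi(0,1)\le\kappa_0$. The law given $X\neq0$ is $\pi_1$, so (3) holds at level 1.

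Suppose the step is quiet. From a cold history, or a hot history of level $N$, branches 1 and 4 give a cold history. From a hot history of level $n<N$, branch 4 and (4) give $\psi(X\ne0)\ge\sigma/6$, with conditional law $\pi_{n+1}$. Branch 1 gives $\psi(0,0)\ge\eta$.

It remains to bound $\psi(0,n+1)$. This state can be reached only from $Z=n$, which by (3) had probability at most $\kappa_n+2\kappa_{n-1}/\eta\le2\kappa_n$. A quiet step has probability at least $\eta$, so $\psi(0,n+1)\le2\kappa_n/\eta$. □

The next lemma shows the purpose of $Z$. Simplification may take probability away from the true state $(0,0)$, but it multiplies that of the true state $(0,n)$ by a very large factor.

**Lemma 7** *Product simplification satisfies (1) at every history.*

**Proof:** The sum in (1) splits into a term for $(C_1,C_2)$ and a term for $(X,Z)$. With $\theta=\sqrt q\le\frac12$, the first is
$$D(\nu\|\mathsf S\nu)=(1-2\theta)\ln\frac{1-2\theta}{(1-\theta)^2}+2\theta\ln\frac1{1-\theta}\le\frac{2\theta^2}{1-\theta}\le4q\le\epsilon.$$

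At a cold history $\psi$ is already a product, so the second term is 0. At a hot history, (3) gives
$$\mathsf S\psi(0,0)\ge(\eta/4)^{k+1},\qquad \mathsf S\psi(0,n)\ge(\eta/4)^k\,\sigma\kappa_n/6.$$
Since $\kappa_{n-1}=\kappa\kappa_n$, it follows that
$$\ln\frac{\psi(0,0)}{\mathsf S\psi(0,0)}\le c_0,\qquad \ln\frac{\psi(0,n)}{\mathsf S\psi(0,n)}\le c_0+\ln\kappa.$$
By (2), the second term is at most $c_0+\omega\ln\kappa\le0$. □

The initial belief is a product, so the simplifier is KL-$\epsilon$-approximate. We now turn to the planner. Call a nonempty history of level 0 *idle*.

**Lemma 8** *If $\delta\le w/4$, every $(h,\delta)$-planner gambles with probability at least $\frac12$ at each idle history.*

**Proof:** All probabilities in this proof refer to $\hat M$. Subtract from the optimal value the wages earned by always working:
$$u(\rho)=\hat V_h^*(\rho)-w\mathbf 1\{W=\text{work}\}-\gamma_hwh.$$
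Then $0\le u\le h$. Idle histories have the same simplified belief apart from $W$, so they share one value $u_0$.

An idle history stays idle until the bell rings, which has probability at most $b+\lambda\le q$ per step. Hence
$$u_0\le\tfrac12\sum_{j\ge0}\gamma_h^j\,jq\le\frac{qh^2}2\le\frac{\sigma h}{48}.$$

Now start at a hot history of level 1 and always work. By Lemma 6, becoming cold requires $N$ consecutive quiet steps from hot histories. The probability that this happens within $j$ steps is at most $j(1-\sigma/6)^N\le j/(2h)$. Each hot history pays at least $\sigma/12$ beyond the wage. So at the starting history
$$u\ge\frac\sigma{12}\sum_{j\ge0}\gamma_h^j\Big(1-\frac j{2h}\Big)\ge\frac{\sigma h}{24}.$$

At an idle history, the expected next value of $u$ is therefore at least $b\sigma h/24+(1-b-\lambda)u_0$ after gambling. After working it is at most $(1-\lambda)u_0+\lambda h$. The difference is at least
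$$b\sigma h/48-\lambda h\ge3w-w=2w.$$

Working earns $w$, so the optimal action value of gambling exceeds that of working by at least $\gamma_hw\ge w/2$. Thus $\mu(\text{work}|\rho)\,w/2\le\delta$. □

We can now prove Theorem 2. In $M$ the wage is the only reward, so each gamble loses $\gamma w$. At every positive time the history is idle with probability at least $1-N\lambda\ge\frac12$. Lemma 8 gives
$$L_t(\mu)\ge\gamma w\sum_{j\ge1}\frac{\gamma^j}4\ge\frac{wH}{16}.$$
Finally, $w=\sigma^2qh/432\ge\sigma^3\min\{1,\epsilon h\}/10368\ge16c\min\{1,\epsilon h\}$. This gives the stated loss and shows that the hypothesis on $\delta$ implies $\delta\le w/4$. □

## 6 Second-Order Tracking

In this section we prove Theorem 3. As in [10], the main step is a value transfer lemma. Our version is strongest for policies that are nearly optimal in $M$. We start from a standard contraction theorem, whose KL case also appears in [2].

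**Theorem 9 (Cohen et al. [3])** *If every two rows of a stochastic matrix $T$ have overlap at least $\eta$, then $D_f(pT\|qT)\le(1-\eta)D_f(p\|q)$ for all distributions $p,q$ and every $f$-divergence. This includes KL-divergence and the squared Hellinger distance $\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$.*

Fix a policy $\mu$ and a time $t$. For a function $f$ on histories, let $Pf(\rho)$ and $\hat Pf(\rho)$ be its expectations after one step of $\mu$ in $M$ and $\hat M$. Define
$$\langle f\rangle=\sum_{j\ge0}\gamma^jE^\mu_{t+j}f,\qquad \|f\|_v^2=\gamma\big\langle P(f^2)-(Pf)^2\big\rangle.$$
Then $\langle1\rangle=H$, and $\|\cdot\|_v$ is a seminorm that vanishes on constants. Whenever $E^\mu_j|f|$ is bounded in $j$, telescoping gives
$$\langle f-\gamma Pf\rangle=E^\mu_tf.\tag{5}$$

Let $\xi(\rho)$ be the KL-divergence from the true law of the next action-observation pair to its law in $\hat M$. Put $K=\epsilon H+\epsilon/\eta$.

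**Lemma 10** *For an $\eta$-mixing POMDP and a KL-$\epsilon$-approximate simplifier, $\langle|R-\hat R|\rangle\le H\sqrt{\epsilon/\eta}$ and $\langle\xi\rangle\le K$.*

**Proof:** We follow the argument of [2], keeping the observation term. Let $d(\rho)=D(\beta(\rho)\|\hat\beta(\rho))$. For each action, Theorem 9 bounds the divergence between the two joint laws of the next state and observation by $(1-\eta)d$. By the chain rule, this divergence is the divergence of the observation laws plus the expected divergence of the posteriors. Using (1) and averaging over the action,
$$\xi+Pd\le(1-\eta)d+\epsilon.$$

Induction gives $E_j^\mu d\le\epsilon/\eta$ for all $j$. Pinsker's inequality gives $|R-\hat R|\le\sqrt d$, and the first claim follows from Jensen's inequality. Also $\xi\le\epsilon+d-\gamma Pd$, so the second follows from (5). □

The following lemma is proved in the appendix.

**Lemma 11** *In an $\eta$-mixing POMDP, for any discount factor, the true optimal values of any two beliefs differ by at most $6\eta^{-2}\ln(8/\eta)$.*

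We also need versions of the mean-variance inequality of [15] and the total variance bound of [1].

**Lemma 12** *(a) If $f$ takes values in $[0,B]$, then for any distributions $p,q$ with $D(p\|q)<\infty$,*
$$|E_qf-E_pf|\le2\sqrt{D(p\|q)\operatorname{Var}_pf}+B\,D(p\|q).$$
*(b) If $f$ is a function on histories with $|f|\le B$, then $\|f\|_v^2\le2B\langle|f-\gamma Pf|\rangle$.*

**Proof:** For (a), sum $f-E_pf$ against
$$q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.$$
Then use Cauchy–Schwarz and $\sum(\sqrt q-\sqrt p)^2\le D(p\|q)$.

For (b), equation (5) gives $\gamma\langle P(f^2)\rangle\le\langle f^2\rangle$. Hence $\|f\|_v^2\le\langle f^2-(\gamma Pf)^2\rangle$, and we factor the difference of squares. □

**Lemma 13 (Value Transfer Lemma)** *Assume the hypotheses of Lemma 10, and let $\Lambda$ be as in Theorem 3 with $h=H$. For every policy $\mu$,*
$$E_t^\mu|\hat V^\mu-V^\mu|\le\tfrac12L_t(\mu)+84H\big(\sqrt{\epsilon\Lambda}+\epsilon H\big).$$

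**Proof:** We may assume $\epsilon\le\eta$, since otherwise the right side exceeds $H$. Write $L=L_t(\mu)$, $e=\hat V^\mu-V^\mu$ and $x=\langle|e-\gamma Pe|\rangle$. Applying (5) to $|e|$ shows that $E_t^\mu|e|\le x$.

The Bellman equations give
$$e-\gamma Pe=\hat R-R+\gamma(\hat P-P)\hat V^\mu.$$
By Lemma 10, Lemma 12(a) and Cauchy–Schwarz,
$$x\le H\sqrt{\epsilon/\eta}+2\sqrt K\,\|\hat V^\mu\|_v+HK.\tag{6}$$

We bound the seminorm by writing $\hat V^\mu=V^*-(V^*-V^\mu)+e$ and applying Lemma 12(b) to each term. First, $\|e\|_v^2\le2Hx$.

Next let $g=V^*-R-\gamma PV^*\ge0$. Since $g=(V^*-V^\mu)-\gamma P(V^*-V^\mu)$, equation (5) gives $\langle g\rangle=L$. Hence $\|V^*-V^\mu\|_v^2\le2HL$.

Finally let $f=V^*-\inf V^*$. By Lemma 11, $0\le f\le\Gamma$, where $\Gamma=\min\{\Lambda,H\}$. Also
$$|f-\gamma Pf|=|R+g-(1-\gamma)\inf V^*|\le1+g.$$
Hence $\|V^*\|_v^2\le2\Gamma H+2HL$. Together these estimates give
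$$2\sqrt K\,\|\hat V^\mu\|_v\le\sqrt{8\Gamma HK}+\sqrt{32HKL}+\sqrt{8HKx}.$$

The last two terms are at most $L/4+32HK$ and $x/2+4HK$. The first is at most $4H\sqrt{\epsilon\Lambda}$, because $\Gamma HK\le\epsilon H^2(\Lambda+1/\eta)\le2\epsilon H^2\Lambda$. Substituting in (6) and solving for $x$,
$$x\le L/2+10H\sqrt{\epsilon\Lambda}+74HK.$$
The lemma follows because $\epsilon/\eta\le\sqrt{\epsilon/\eta}\le\sqrt{\epsilon\Lambda}$. □

We now prove Theorem 3, beginning with $h=H$. Let $\mu'$ follow $\mu$ before time $t$ and act optimally in $M$ from then on. At histories impossible in $M$ it may act arbitrarily. Then $L_t(\mu')=0$ and $\hat V^{\mu'}\le\hat V^\mu+\delta$, so
$$L_t(\mu)\le\delta+E_t^\mu|\hat V^\mu-V^\mu|+E_t^{\mu'}|\hat V^{\mu'}-V^{\mu'}|.\tag{7}$$
Applying Lemma 13 to both policies gives $L_t(\mu)\le2\delta+336H(\sqrt{\epsilon\Lambda}+\epsilon H)$.

For $h<H$, put $\Delta=V_h^*-V_h^\mu$. The case just proved, with discount factor $\gamma_h$, shows that at every time $j$
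$$E_j^\mu\Delta\le B:=2\delta+336h(\sqrt{\epsilon\Lambda}+\epsilon h).$$

Under any policy, $g_h=V_h^*-R-\gamma_hPV_h^*$ is nonnegative, and
$$R=(V_h^*-\gamma PV_h^*)+(\gamma-\gamma_h)PV_h^*-g_h.$$
Apply $\langle\cdot\rangle$ to this identity for $\mu'$ and for $\mu$, and subtract. The first terms cancel by (5), and the range of $V_h^*$ has length at most $\Lambda$. Thus
$$L_t(\mu)\le(\gamma-\gamma_h)H\Lambda+\langle g_h\rangle,$$
where the last term refers to $\mu$.

Since $g_h=(\Delta-\gamma P\Delta)+(\gamma-\gamma_h)P\Delta$ and $\gamma-\gamma_h=1/h-1/H$, we have $\langle g_h\rangle\le B+(\gamma-\gamma_h)HB=BH/h$. This proves the theorem. □

## 7 Tight Tracking

To prove Theorem 4 we need two more examples. The first hides the useful information in a correlation.

**Lemma 14** *For $p,\theta\in(0,1]$ there are $p$-mixing twins for which product simplification is both KL-$p\theta^2$-approximate and $\mathcal L_1$-$6p$-approximate. For each $t$, every policy has on one of them*
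$$L_t(\mu)\ge\frac{\theta H}{32}\min\{1,p(t+H)\}.$$

**Proof:** The twins are indexed by $z=\pm1$. There is one observation, and the actions are $\pm1$. The variables are the last action $W$, initially 1, and $Y_1,Y_2\in\{-1,0,1\}$, initially 0. The reward is $(1+WY_1Y_2)/2$.

At each step, with probability $p$, the pair $(Y_1,Y_2)$ is redrawn from the law $(1+z\theta y_1y_2)/4$ on $\{\pm1\}^2$. Otherwise nonzero coordinates are kept and zero coordinates become independent uniform signs. The process is therefore $p$-mixing.

At time $j\ge1$ the true law of the pair is $(1+z\theta_jy_1y_2)/4$, where $\theta_j=\theta(1-(1-p)^j)$. The simplified law is uniform for both values of $z$, so the two POMDPs are twins. The sum in (1) is
$$E\ln(1+zp\theta Y_1Y_2)\le p\theta\theta_j\le p\theta^2.$$

The update $\phi$ of any product belief is within $2p$ in $\mathcal L_1$ of a product $\pi$, namely its law given no redraw. Each of the two marginals of the pair is then within $2p$ of that of $\pi$. So $\|\mathsf S\phi-\pi\|_1\le4p$ and $\|\mathsf S\phi-\phi\|_1\le6p$.

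The optimal action is always $z$, and it earns expected reward $(1+\theta_j)/2$ at time $j$. Any fixed policy earns $\frac12$ on average over $z$. Its average loss is therefore $\frac12\sum_{j\ge1}\gamma^j\theta_{t+j}$.

For $j\ge\lceil H/2\rceil$ we have $\theta_{t+j}\ge\frac\theta4\min\{1,p(t+H)\}$. The weights $\gamma^j$ of these terms sum to at least $\gamma^HH\ge H/4$, which gives the bound. □

The second example shows the price of a short horizon.

**Lemma 15** *Let $\eta\in(0,1)$, $2\le h<H$ and $\alpha=(1-\eta)(1/h-1/H)$. There is an $\eta$-mixing factored POMDP with exact product simplification in which every $(h,\delta)$-planner with $\delta\le\alpha/16$ has $L_t(\mu)\ge\alpha H/16$.*

**Proof:** There is one observation, and the actions are *now* and *later*. The variables are the last action $W$ and a bit $X$. The new $X$ is 1 with probability $1-\eta$ if the old $W$ is later, and is 0 otherwise. This process is $\eta$-mixing. Every belief reached is a product, because $W$ is known. The reward is
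$$\frac X2+\frac{(1-\eta)(\gamma+\gamma_h)}4\,\mathbf 1\{W=\text{now}\}.$$

With discount factor $\gamma_h$, now is better than later by $\gamma_h\alpha/4\ge\alpha/8$. The planner therefore chooses now with probability at least $\frac12$ at every history. With discount factor $\gamma$, each such choice loses $\gamma\alpha/4\ge\alpha/8$. □

Theorem 4(a) is Lemma 14 with $p=\max\{\eta,1/(t+H)\}$ and $\theta=\min\{1,\sqrt{\epsilon/p}\}$.

For (b), the upper bound follows from Theorem 3 and $L_t\le H$. For the lower bound, $\mathcal A_h^\delta$ is the same policy on both twins of (a), so on one of them it loses at least $H\sqrt\epsilon/32$ along a sequence $\delta\to0$. Theorem 2 supplies the term $\min\{1,\epsilon h\}$, and Lemma 15 supplies $1/h-1/H$. The largest of these three lower bounds is at least their average. □

## 8 Tight Drifting

In this section we prove Theorem 5. The upper bound is the simulation argument of [7], applied to the joint law of history and hidden state.

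**Lemma 16 (Value Transfer Lemma)** *For any POMDP, any $\mathcal L_1$-$\epsilon$-approximate simplifier and any policy $\mu$,*
$$E_t^\mu|V^\mu-\hat V^\mu|\le2\epsilon H(t+H).$$

**Proof:** Let $p(\rho)$ and $\hat p(\rho)$ be the probabilities of $\rho$ under $\mu$ in $M$ and $\hat M$. For histories of length $j$, define
$$J_j(\rho,s)=p(\rho)\beta(\rho)(s),\qquad \hat J_j(\rho,s)=\hat p(\rho)\hat\beta(\rho)(s).$$

One step of $\mu$ and the POMDP is a Markov kernel $T$ on pairs $(\rho,s)$, and $J_{j+1}=J_jT$. The laws $\hat J_jT$ and $\hat J_{j+1}$ have the same history marginal. Their conditional state laws differ by one simplification, so $\|\hat J_jT-\hat J_{j+1}\|_1\le\epsilon$. Markov kernels do not increase $\mathcal L_1$-distance, and so $\|J_j-\hat J_j\|_1\le\epsilon(j+1)$.

It follows that
$$\sum_{|\rho|=t}\big|p(\rho)V^\mu(\rho)-\hat p(\rho)\hat V^\mu(\rho)\big|\le\sum_{j\ge0}\gamma^j\epsilon(t+j+1)=\epsilon H(t+H).$$
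Replacing $\hat p$ by $p$ on the left costs at most $H\epsilon(t+1)\le\epsilon H(t+H)$. □

Inequality (7) did not use mixing or KL accuracy. Combining it with Lemma 16 gives the upper bound of Theorem 5. The lower bound is Lemma 14 with $p=\epsilon/6$ and $\theta=1$. □

## 9 Conclusion and Future Work

Accurate tracking under every policy does not make long-horizon planning with simplified beliefs safe. At every fixed mixing rate in $(0,1)$, product simplification can be KL-$\epsilon$-approximate at every history while the planner loses a constant amount per step, once its horizon reaches order $1/\epsilon$. This is the shortest horizon at which such a failure can occur. A planning horizon capped at order $\epsilon^{-1/2}$ attains the best worst-case order of loss available from the simplified MDP alone.

Two questions remain. The first is the dependence on the mixing rate: the coefficient of $\sqrt\epsilon$ reaches order $\eta^{-1/2}$ in our lower bound and $\eta^{-1}\sqrt{\ln(8/\eta)}$ in our upper bound. The second concerns the very small probabilities that our main example uses to satisfy (1) at every history. We do not know how much the term $\epsilon H$ improves when all transition and observation probabilities are bounded away from zero.

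## A Proof of Lemma 11

Let $V(p)$ be the optimal value from belief $p$, and let $\Gamma=\sup_{p,q}(V(p)-V(q))$. Write
$$\tau(p,q)=\tfrac12\|p-q\|_1,\qquad r(p,q)=\|\sqrt p-\sqrt q\|_2.$$
Then $\tau\le r\le\sqrt2$. Since $V$ is a supremum of linear functions with bounded coefficients, the constant $G=\sup_{p\ne q}|V(p)-V(q)|/r(p,q)$ is finite. We bound $G$ and $\Gamma$ in terms of each other.

Fix beliefs $p,q$ and a deterministic policy that is optimal from $p$. Regard the policy as a function of the observation sequence, extend it arbitrarily to impossible sequences, and run it from both beliefs. For an observation sequence $x$, let $P(x),Q(x)$ be its two probabilities and $p_x,q_x$ the two posteriors. Terms of weight zero are omitted from the sums below.

Consider one step, with predicted state laws $p',q'$. Bayes' rule gives
$$\sum_o\sqrt{P(o)Q(o)}\sum_s\sqrt{p_o(s)q_o(s)}=\sum_s\sqrt{p'(s)q'(s)}.$$
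Since $r(p,q)^2=2-2\sum_s\sqrt{p(s)q(s)}$ and $\sum_o\sqrt{P(o)Q(o)}\le1$, Theorem 9 yields
$$\sum_o\sqrt{P(o)Q(o)}\;r(p_o,q_o)^2\le r(p',q')^2\le(1-\eta)\,r(p,q)^2.$$

Iterate this for $n=\lceil(2/\eta)\ln(8/\eta)\rceil$ steps. For sequences of length $n$, put $m(x)=\min\{P(x),Q(x)\}\le\sqrt{P(x)Q(x)}$. Cauchy–Schwarz gives
$$\sum_xm(x)\,r(p_x,q_x)\le(1-\eta)^{n/2}\,r(p,q)\le\frac\eta8\,r(p,q).\tag{8}$$

Both runs take the same first action. Given the state after that transition, their observation sequences have the same law. Mixing therefore gives
$$1-\sum_xm(x)\le(1-\eta)\,\tau(p,q).\tag{9}$$

Starting from $q$, the agent may follow the fixed policy for $n$ steps and then act optimally. The expected discounted sums of the first $n$ rewards in the two runs differ by at most $n\tau(p,q)$. We compare the continuation values using (8) on the common mass $m$, and (9) on the rest. This gives
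$$V(p)-V(q)\le\big(n+(1-\eta)\Gamma\big)\tau(p,q)+\frac\eta8\,G\,r(p,q).$$

Dividing by $r(p,q)$ and taking the supremum shows that $G\le\frac87(n+\Gamma)$. Using instead $\tau\le1$ and $r\le\sqrt2$, we obtain
$$\Gamma\le n+(1-\eta)\Gamma+\frac\eta4(n+\Gamma).$$
Hence $\Gamma\le2n/\eta\le6\eta^{-2}\ln(8/\eta)$. □
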